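\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Thb}{\operatorname{TH}}
\newcommand{\unif}{\mathtt{Unif}}
\newcommand{\ind}{\mathtt{Ind}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
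\newcommand{\head}[1]{\vskip4pt\noindent{\bf #1}}

\title{What Masked Pretraining Retains: Exact Transfer Guarantees via Exchangeability and the Lov\'asz Number}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Masked pretraining teaches an encoder to predict hidden tokens, and the encoder is then used for other tasks. Existing guarantees for this transfer depend on a rank condition, a redundancy between views, or a condition number that links the two tasks. We determine what holds with no such assumption, by settling three questions: (a) How much can a well-trained encoder lose? (b) How does the answer depend on the masks? (c) When does the encoder learn the latent posterior of an exchangeable sequence?
\begin{itemize}
\item[-] For (a), suppose that a random fraction $\rho\ge 1/2$ of the tokens is hidden and predicted jointly. For every data distribution and every target, an optimal encoder has downstream squared risk at most $1/\rho$ times the Bayes risk of the visible tokens. The factor is exact, and for $\rho<1/2$ it is infinite. We also find the sharp effect of an excess pretraining loss $\eps$, which involves $\eps^{1/3}$ and is achieved by a bounded linear probe.
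\item[-] For (b), we attach a graph to any masking scheme. The largest fraction of the target variance that an optimal encoder can lose equals the weighted Lov\'asz number of this graph. Uniform random masking with $\rho\ge1/2$ is minimax optimal.
\item[-] For (c), optimality for the masked objective forces the encoder to determine the latent posterior, in every latent variable model, if and only if at least as many tokens are jointly predicted as are visible.
\end{itemize}
No constant depends on the vocabulary, the latent space, or the dimension of the target.
\end{abstract}

\section{Introduction}

Many language and vision models are pretrained by hiding tokens and predicting them \citep{devlin,song,raffel,he}. \citet{source} propose an explanation based on exchangeability. Tokens that carry their positions can be treated as exchangeable, de Finetti's theorem then supplies a latent variable, and its posterior is a minimal sufficient representation. The hope is that masked prediction learns this representation. Their analysis reaches that conclusion under additional hypotheses: minimal sufficiency for a target requires an invertible operator, and the transfer bound contains a condition number and several recovery gaps. Other analyses make assumptions of the same kind. Three questions remain.

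\begin{itemize}
\item[(a)] How much can a well-trained encoder lose? The objective lets it discard whatever does not help predict the hidden tokens, and a downstream target may depend on exactly that information.
\item[(b)] How does the loss depend on the masks? One can vary their size, their shape, and whether the hidden tokens are predicted together or separately.
\item[(c)] When is the latent posterior learned? It always suffices for masked prediction. The issue is whether something coarser suffices as well.
\end{itemize}

We answer these questions for arbitrary data. The starting point is an orthogonality relation. If one visible set can occur among the tokens predicted from another, then the parts of the target that an optimal encoder discards from the two sets are orthogonal. A single target cannot have a large projection on many orthogonal directions. We show that this is the only constraint on what can be discarded.

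\begin{itemize}
\item[-] For (a), let $L$ of $N$ tokens be visible and let $m$ others be predicted jointly, all chosen uniformly. If $m\ge L$, an optimal encoder multiplies the Bayes risk by at most $N/(N-L)$. If $m<L$, it can be independent of a target that the visible tokens determine. For $m\ge L$, bounded targets and excess pretraining loss $\eps$, the worst-case excess downstream risk has order
\[
\min\Bigl\{1,\ \frac LN+\eps+\Bigl(\frac{\eps L^2}{m^2}\Bigr)^{1/3}\Bigr\}.
\]
\item[-] For (b), we determine all possible patterns of loss across the masks of any scheme. They form the theta body of the graph that records the orthogonality relations. To realize each point of this body, we combine Gaussian variables with secret sharing.
\item[-] For (c), the de Finetti setting is the limit $N\to\infty$. The term $L/N$ vanishes there, while the threshold $m=L$ remains.
\end{itemize}

\head{Contribution:} The paper makes three contributions.
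\begin{itemize}
\item[(i)] We give a distribution-free transfer guarantee with the exact constant, the exact threshold, and the sharp order in all four parameters $N,L,m,\eps$ (\S\ref{sec:random}).
\item[(ii)] We reduce the worst-case analysis of every masking scheme to a classical semidefinite program, with no loss (\S\ref{sec:general}).
\item[(iii)] We show that hypotheses such as invertibility or a bounded condition number are unnecessary when $m\ge L$, and that some hypothesis is unavoidable when $m<L$ (\S\ref{sec:latent}).
\end{itemize}

\head{Discussion:} The positive results concern joint prediction, as performed by an autoregressive decoder \citep{song,raffel}. Objectives that predict each token separately, as in BERT and MAE, fall under the negative results. Those are worst-case statements and do not assert failure on natural data. Our benchmark is the best predictor from the visible tokens, which are the encoder's input. We do not study optimization or the number of downstream labels.

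\subsection*{Related Works}

\head{Transfer from Self-Supervision.} \citet{sridharan} and \citet{tosh} bound downstream error through the redundancy of two views. \citet{lee} use approximate conditional independence and a rank condition. \citet{saunshi} assume that the task can be solved by a bounded linear function of the predictive distribution. Our probes have this form, but we prove their existence. \citet{oko} and \citet{lin} develop approximate sufficiency, with downstream bounds that retain a term measuring the mismatch between the task and the views. The closest result on masking is that of \citet{luo}. In a topic model with a full-rank topic matrix, they show that jointly predicting $t$ words recovers posterior moments of degree $t$, with a robust bound containing a condition number to the power $2t$.

For two views that are i.i.d.\ given a latent variable, the operator between the views has the form $A^*A$. This identity underlies spectral analyses of contrastive learning \citep{haochen,johnson}. It already implies the qualitative part of Theorem~\ref{thm:latent}(i), for which we claim little novelty. It does not apply to disjoint parts of a finite document, where the operator need not be positive.

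\head{Masking and Predictive Sufficiency.} \citet{howmask} analyze masked autoencoders through a data-dependent graph on views. Our graph depends only on the masks. \citet{cai} ask whether masked conditionals identify the joint distribution, whereas we ask what the representation of one input retains. The relation between predictive and parametric sufficiency is classical \citep{fortini}, and \citet{embed} invoke it for next-token embeddings. Theorem~\ref{thm:latent} shows how many future tokens are needed at a given context length.

\head{Combinatorial Tools.} We use the theta number and the spectral proof of the theorem of \citet{ekr}, both due to \citet{lovasz}. We also use the product-measure version of that proof \citep{friedgut} and the theta body \citep{gls}. For independent tokens and a constant encoder, our $L/N$ bound is the classical variance drop inequality \citep{hoeffding,madiman}. The lower bounds use the secret sharing schemes of \citet{shamir} and \citet{benaloh}.

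\section{Preliminary}

\head{Notations.} We write $[N]=\{1,\dots,N\}$. Logarithms are natural, and $c,C>0$ are absolute constants. The norm $\|P-Q\|_1$ is twice the total variation distance.

\head{Data.} A document $X=(x^1,\dots,x^N)$ has tokens in a standard Borel space, and $X_S=(x^i)_{i\in S}$. The target $y$ takes values in a separable Hilbert space $\cH$ and satisfies $\EE\|y\|^2<\infty$. The joint law of $(X,y)$ is arbitrary. We write $\Var(y)=\EE\|y-\EE y\|^2$ and call $y$ \emph{bounded} if $\|y\|\le1/2$.

\head{Masking Scheme.} A masking scheme is the law of a pair $(S,T)$ of disjoint subsets of $[N]$, drawn independently of the data. The tokens in $S$ are visible and those in $T$ are predicted jointly. Let $\cS$ be the support of $S$, let $w_S$ be the probability of $S$, and let $\cT(S)$ be the support of $T$ given $S$. Predicting tokens separately corresponds to taking $T$ to be a random singleton. Two schemes play a special role.
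\begin{itemize}
\item[-] In $\unif(N,L,m)$, the set $S$ is a uniform $L$-subset and $T$ is a uniform $m$-subset of its complement. Here $L,m\ge1$ and $L+m\le N$.
\item[-] In $\ind(N,\rho)$, each position belongs to $T$ independently with probability $\rho$, and $S=[N]\setminus T$.
\end{itemize}

\head{Masked Objective.} An encoder produces a representation $R=R_S(X_S)$ in a standard Borel space. A decoder is a family of probability kernels $Q_{S,T}(\cdot\mid R)$ for $X_T$. Both are arbitrary measurable objects. Their excess loss is
\begin{equation}\label{eq:loss}
\eps=\EE\,\KL\bigl(\PP(X_T\in\cdot\mid X_S)\,\big\|\,Q_{S,T}(\cdot\mid R)\bigr).
\end{equation}
On a finite vocabulary, this is the cross-entropy of the whole masked block minus its smallest possible value. An encoder is \emph{optimal} if some decoder achieves $\eps=0$.

\head{Downstream Risks.} Let $u_S=\EE[y\mid X_S]$. The Bayes risk and the risk of the best head on the frozen encoder are
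\[
\cR^*=\EE\|y-u_S\|^2,\qquad \cR=\EE\bigl\|y-\EE[y\mid S,R]\bigr\|^2,
\]
where both expectations include $S$. A \emph{linear probe} is a family $v=(v_{S,T})$ of bounded $\cH$-valued functions of the masked block. Its output is linear in the decoder's prediction:
\[
f_v(S,R)=\EE_{T\mid S}\int v_{S,T}\,\mathrm dQ_{S,T}(\cdot\mid R).
\]
For bounded $y$, let $\Pi$ be the projection onto the ball of radius $1/2$ and define
\[
\cR_\Lambda=\inf_{\|v\|_\infty\le\Lambda}\EE\|y-\Pi f_v(S,R)\|^2 .
\]
Then $\cR^*\le\cR\le\cR_\Lambda\le\cR^*+1/4$, where the last bound uses $v=0$. If the decoder is a mixture with weight vector $R$ and fixed components, a probe is an ordinary linear head on $R$ with coefficients of norm at most $\Lambda$.

\head{Lov\'asz Number.} Let $G$ be a graph on $\cS$. Its theta body $\Thb(G)$ consists of the vectors $(\la d,a_S\ra^2)_{S\in\cS}$, where $d$ and the $a_S$ are unit vectors in a Euclidean space and $a_S\perp a_{S'}$ whenever $S,S'$ are adjacent. The weighted Lov\'asz number is
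\[
\vartheta(G,w)=\max_{p\in\Thb(G)}\sum_{S\in\cS}w_Sp_S .
\]
It is the value of a semidefinite program \citep{gls}. Unit weights give the usual number $\vartheta(G)$ \citep[Theorem 5]{lovasz}.

\section{Transfer under Random Masking}\label{sec:random}

Listing the pairs $(i,x^i)$ in random order turns any document into a finite exchangeable sequence. The scheme $\unif(N,L,m)$ shows its first $L$ terms and predicts the next $m$. The finite de Finetti theorem \citep{diaconis} approximates these terms by a latent variable model with error $O((L+m)^2/N)$, which gives nothing when a constant fraction of the document is used. We work with the finite sequence directly.

\subsection{Exact Constant and Exact Threshold}

\begin{theorem}[Distribution-Free Transfer]\label{thm:main}
Consider $\unif(N,L,m)$ with $m\ge L$ and $\rho=1-L/N$, or $\ind(N,\rho)$ with $1/2\le\rho<1$. The following hold for every data distribution.
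\begin{itemize}
\item[(i)] Every optimal encoder satisfies $\cR\le\cR^*/\rho$. Equality holds, with $\cR^*>0$, in an example with binary tokens and a bounded target.
\item[(ii)] For every encoder and decoder with excess loss $\eps$, every bounded target, and every $\Lambda\ge1$,
\[
\cR_\Lambda\le\frac{\cR^*}{\rho}+2\eps^{1/3}+\frac1{4\Lambda}.
\]
\end{itemize}
\end{theorem}
\begin{proof} The argument is given in \S\ref{app:main}. \end{proof}

Thus hiding three quarters of the tokens guarantees a risk within a factor $4/3$ of the Bayes risk, for every task.

The idea is as follows. The discarded signal $h_S=u_S-\EE[y\mid R_S]$ is orthogonal to every function of a disjoint visible set $S'$. Using one such set gives $\EE\|h_S\|^2=\EE\la h_S,y-u_{S'}\ra$, and hence $\cR\le2\cR^*$. This is essentially the multi-view redundancy argument. To obtain a factor that tends to one, we also use that $h_S$ and $h_{S'}$ are orthogonal, and average over all disjoint pairs.

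\begin{theorem}[Failure below the Threshold]\label{thm:fail}
Consider $\unif(N,L,m)$ with $m<L$. There are a distribution on a finite vocabulary, a uniform target $y\in\{\pm1/2\}$, and an optimal encoder such that $\cR^*=0$ and $(S,R)$ is independent of $y$. If $m=N-L$, a vocabulary of size at most $2N$ suffices.
\end{theorem}
\begin{proof} The construction is given in \S\ref{app:fail}. \end{proof}

The true predictive distributions are functions of any optimal representation. In Theorem~\ref{thm:fail} they are therefore independent of $y$ as well.

\subsection{Sharp Dependence on the Pretraining Loss}

Let $\Delta(N,L,m,\eps)$ be the supremum of $\cR-\cR^*$ under $\unif(N,L,m)$. The supremum is over all data distributions with a bounded target and all encoders and decoders with excess loss at most $\eps$.

\begin{theorem}[Worst-Case Excess Risk]\label{thm:rate}
If $m<L$, then $\Delta(N,L,m,\eps)=1/4$ for all $\eps\ge0$. If $m\ge L$, then
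\[
c\min\{1,\Psi\}\le\Delta(N,L,m,\eps)\le C\min\{1,\Psi\},\qquad
\Psi=\frac LN+\eps+\Bigl(\frac{\eps L^2}{m^2}\Bigr)^{1/3}.
\]
Moreover, if $m\ge L$ and $\Lambda\ge40$, every such instance satisfies $\cR_\Lambda-\cR^*\le C\bigl(\Psi+L/(m\Lambda)\bigr)$.
\end{theorem}
\begin{proof} The upper bound is proved in \S\ref{app:upper} and the lower bound in \S\ref{app:lower}. \end{proof}

The cube root comes from rare informative tokens. Their effect on masked prediction can be obscured by a small population of documents in which the same tokens occur more often and carry no signal.

The loss \eqref{eq:loss} is a total over the masked block. This is the quantity that maximum likelihood controls, so the standard likelihood argument gives the following consequence.

\begin{corollary}[Finite Pretraining Sample]\label{cor:sample}
Let the vocabulary be countable, and let $\cF$ be a finite class of encoder--decoder pairs, one of which has zero excess loss. Choose the pair with the largest masked likelihood on $n$ independent masked documents. With probability at least $1-\delta$, the upper bounds in Theorems~\ref{thm:main}(ii) and \ref{thm:rate} hold for this pair with $\eps=4\log(|\cF|/\delta)/n$, simultaneously for all bounded targets.
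\end{corollary}
\begin{proof} The argument is given in \S\ref{app:sample}. \end{proof}

\section{Masking Schemes as Graphs}\label{sec:general}

Fix any scheme whose visible sets are nonempty. Its \emph{mask graph} $G$ has vertex set $\cS$. Two vertices $S,S'$ are adjacent if $S'\subseteq T$ for some $T\in\cT(S)$, or if the same holds with $S$ and $S'$ exchanged. The excess risk at $S$ is
\[
\cE_S=\EE\bigl\|u_S-\EE[y\mid R_S]\bigr\|^2,\qquad\text{so that}\qquad \cR-\cR^*=\sum_{S\in\cS}w_S\cE_S .
\]

\begin{theorem}[Characterization of the Lost Information]\label{thm:theta}
As the data distribution (with $\Var(y)>0$) and the optimal encoder vary, the vector $(\cE_S/\Var(y))_{S\in\cS}$ ranges over exactly $\Thb(G)$. In particular,
\[
\max\frac{\cR-\cR^*}{\Var(y)}=\vartheta(G,w).
\]
\end{theorem}
\begin{proof} The argument is given in \S\ref{app:theta}. \end{proof}

For symmetric schemes, the same number determines the multiplicative guarantee.

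\begin{theorem}[Symmetric Schemes]\label{thm:sym}
Suppose that $T=[N]\setminus S$, that $w$ is uniform, and that a group of permutations of $[N]$ acts transitively on $\cS$. The smallest $\kappa$ such that $\cR\le\kappa\cR^*$ for all data distributions and optimal encoders is
\[
\kappa=\frac1{1-\vartheta(G,w)} .
\]
No finite $\kappa$ exists when $\vartheta(G,w)=1$.
\end{theorem}
\begin{proof} The argument is given in \S\ref{app:sym}. \end{proof}

\head{Uniform Masks.} For $\unif(N,L,m)$ with $m\ge L$, the mask graph is the Kneser graph, and $\vartheta(G,w)=L/N$. The zero--one points of $\Thb(G)$ are the indicators of intersecting families of $L$-sets. These are the families of masks on which an encoder can lose an entire target. In this case the bound $L/N$ is the Erd\H os--Ko--Rado theorem.

\head{Optimality of Random Masking.} Consider any scheme with $\EE|S|=(1-\rho)N$. Some position $i$ is visible with probability at least $1-\rho$. Take independent uniform tokens in $\{\pm1/2\}$ and let $y=x^i$. The constant encoder is optimal, while $\cR=1/4$ and $\cR^*=\PP(i\notin S)/4\le\rho/4$. Hence the schemes in Theorem~\ref{thm:main} have the best worst-case factor among all schemes with the same expected number of visible tokens.

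\head{Contiguous Masks.} Place five tokens on a cycle, show two adjacent ones, and predict the other three. The mask graph is a pentagon, so $\vartheta(G,w)=1/\sqrt5$ \citep{lovasz}. The exact factor is $(5+\sqrt5)/4\approx1.81$. Showing two uniformly chosen tokens gives $5/3$.

\head{Schemes without a Guarantee.} If $G$ has no edges, then $\vartheta(G,w)=1$. This happens when tokens are predicted separately and at least two are always visible. It also happens when all visible sets are prefixes. A third example is hiding one proper square block of a square image, however large the block is, since two such blocks cannot cover all four corners.

\section{From Masked Prediction to the Latent Posterior}\label{sec:latent}

We now take the setting of \citet{source}. The tokens $x^1,x^2,\dots$ are i.i.d.\ given a latent variable $z$ in a standard Borel space, and $y$ is independent of them given $z$. The encoder maps $\overline X=(x^1,\dots,x^L)$ to $R$, and the decoder predicts the next $m\ge1$ tokens. The loss and the risks are defined as before.

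\begin{theorem}[Learning the Latent Posterior]\label{thm:latent}\
\begin{itemize}
\item[(i)] Let $m\ge L$. In every such model, an encoder is optimal if and only if $\PP(z\in\cdot\mid\overline X)$ is almost surely a function of $R$. For any encoder and decoder, any bounded target, and $\Lambda\ge40$,
\[
\cR_\Lambda-\cR^*\le C\Bigl(\eps+\Bigl(\frac{\eps L^2}{m^2}\Bigr)^{1/3}+\frac L{m\Lambda}\Bigr).
\]
For $\eps\le1$, the first two terms are optimal up to constants, even for arbitrary heads.
\item[(ii)] Let $m<L$. There is a model on a finite vocabulary with an optimal encoder that does not determine the posterior. For every $\eta>0$, there are also a model on a finite vocabulary, a uniform target $y\in\{\pm1/2\}$, and an encoder and decoder such that $\eps\le\eta$, $\cR^*\le\eta$, and $R$ is independent of $y$.
\end{itemize}
\end{theorem}
\begin{proof} The argument is given in \S\ref{app:latent}. \end{proof}

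When $m\ge L$, the latent posterior is therefore the coarsest optimal representation, with no invertibility assumption. Taking $y$ to be the feature map of a suitably scaled bounded kernel on the latent space, part (i) recovers the kernel mean embedding of the posterior by a linear probe. Part (ii) covers single-token prediction at every context length $L\ge2$.

\section{Conclusion}

The worst-case information loss of masked pretraining is determined by a graph on the masks. For uniform masks, this gives a factor $1/\rho$ when at least as many tokens are jointly predicted as are visible, and no guarantee otherwise. The same threshold decides whether the latent posterior must be learned. We leave open which graph parameter replaces the Lov\'asz number under the logarithmic downstream loss, and how much of the theta body can be realized with a given finite vocabulary.

\appendix

\section{Analysis of Random Masking}

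\subsection{Two Lemmas}

We work with families $f=(f_S)_{S\in\cS}$ of square-integrable $\cH$-valued random variables. They form a Hilbert space under
\[
\la f,g\ra_w=\sum_{S\in\cS}w_S\,\EE\la f_S,g_S\ra .
\]
A family is \emph{visible} if each $f_S$ is a function of $X_S$. We regard $y$ as the family with every entry equal to $y$. The residual $e=y-u$ is orthogonal to all visible families, and $\|e\|_w^2=\cR^*$. A matrix $P$ indexed by $\cS$ acts by $(Pf)_S=\sum_{S'}P_{SS'}f_{S'}$. If $P$ is self-adjoint with spectrum in $[-b,1]$, then $(I-P)(P+bI)\succeq0$, which gives
\begin{equation}\label{eq:spec}
\|Pf\|_w^2\le b\|f\|_w^2+(1-b)\la f,Pf\ra_w .
\end{equation}

\begin{lemma}[Disjointness Walk]\label{lem:walk}
For either scheme in Theorem~\ref{thm:main}, let $b=(1-\rho)/\rho\le1$. There is a self-adjoint stochastic matrix $P$, with spectrum in $[-b,1]$, that has the following property. For every visible $f$, we have $(Pf)_S=\EE_{T\mid S}\,v_{S,T}(X_T)$, where $v_{S,T}$ is a convex combination of the $f_{S'}$ with $S'\subseteq T$.
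\end{lemma}
\begin{proof}
For $\unif(N,L,m)$, draw $T$ given $S$ and then a uniform $L$-subset $S'$ of $T$. This is the simple random walk on the Kneser graph. Its eigenvalues are $(-1)^j\binom{N-L-j}{L-j}/\binom{N-L}{L}$ for $0\le j\le L$ \citep[proof of Theorem 13]{lovasz}. The smallest is $-L/(N-L)=-b$.

For $\ind(N,\rho)$, include each element of $T$ in $S'$ independently with probability $b$. In one coordinate this chain is reversible, because $1-\rho=\rho b$, and its eigenvalues are $1$ and $-b$. The product chain has eigenvalues $(-b)^j$.
\end{proof}

Let $\mathcal B$ be the set of visible families with $\|h_S\|\le1$ almost surely for every $S$. For $h\in\mathcal B$, put
\[
\alpha=\|h\|_w^2,\qquad \nu=\sup_{\|v\|_\infty\le1}\la h,f_v\ra_w\ge0,\qquad D(h)=2\la h,y\ra_w-\alpha-2\Lambda\nu .
\]

\begin{lemma}[Duality for Linear Probes]\label{lem:dual}
For bounded $y$, we have $\cR_\Lambda-\cR^*\le\sup_{h\in\mathcal B}D(h)$. Moreover, for every $h\in\mathcal B$ and every probe $v$,
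\begin{equation}\label{eq:orth}
\EE\la h_S,v_{S,T}(X_T)\ra\le\|v\|_\infty\bigl(\nu+\sqrt{2\alpha\eps}\bigr).
\end{equation}
\end{lemma}
\begin{proof}
The function $\ell(x)=\max_{\|a\|\le1}\{2\la a,x\ra-\|a\|^2\}$ equals $\|x\|^2$ when $\|x\|\le1$ and equals $2\|x\|-1$ otherwise. Since $\|u_S\|\le1/2$,
\[
\|u_S-\Pi f_v\|^2\le\min\{\|u_S-f_v\|^2,1\}\le\ell(u_S-f_v).
\]
The pointwise maximizer in $\ell(u_S-f_v)$ defines an element of $\mathcal B$. Therefore
\[
\cR_\Lambda-\cR^*\le\inf_{\|v\|_\infty\le\Lambda}\ \max_{h\in\mathcal B}\bigl\{2\la h,u-f_v\ra_w-\|h\|_w^2\bigr\}.
\]
The set $\mathcal B$ is convex and weakly compact. The expression is concave and weakly upper semicontinuous in $h$, and is affine and continuous in $v$. By the minimax theorem \citep{sion}, we may exchange the two optimizations. Since $\la h,u\ra_w=\la h,y\ra_w$, the infimum over $v$ equals $D(h)$.

For \eqref{eq:orth}, condition on $(S,T,X_S)$. The left side differs from $\la h,f_v\ra_w$ by at most
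\[
\|v\|_\infty\,\EE\Bigl[\|h_S\|\cdot\bigl\|\PP(X_T\in\cdot\mid X_S)-Q_{S,T}(\cdot\mid R)\bigr\|_1\Bigr].
\]
Pinsker's inequality gives
\begin{equation}\label{eq:pinsker}
\EE\bigl\|\PP(X_T\in\cdot\mid X_S)-Q_{S,T}(\cdot\mid R)\bigr\|_1^2\le2\eps,
\end{equation}
and the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $P$ be the matrix in Lemma~\ref{lem:walk}. Since $Py=y=u+e$, every family $h$ satisfies
\begin{equation}\label{eq:key}
\la h,y\ra_w=\la h,Pu\ra_w+\la Ph,e\ra_w\le\la h,Pu\ra_w+\sqrt{\cR^*}\,\|Ph\|_w .
\end{equation}

\head{Part (i).} Take $h_S=u_S-\EE[y\mid R_S]$. Then $\la h,y\ra_w=\|h\|_w^2=\cR-\cR^*$. Let $T\in\cT(S)$ and let $\phi(X_T)$ be square-integrable. By optimality, $\EE[\phi(X_T)\mid X_S]$ is a function of $R_S$. Since $\EE[h_S\mid R_S]=0$,
\begin{equation}\label{eq:exact}
\EE\la h_S,\phi(X_T)\ra=0 .
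\end{equation}
Hence $\la h,Pu\ra_w=\la h,Ph\ra_w=0$. Now \eqref{eq:spec} and \eqref{eq:key} give $\|h\|_w^2\le\sqrt{b\cR^*}\,\|h\|_w$. It follows that $\cR\le(1+b)\cR^*=\cR^*/\rho$.

For equality, take independent uniform tokens in $\{\pm1/2\}$, the target $y=x^1$, and a constant encoder. Then $\cR=1/4$ and $\cR^*=\rho/4$.

\head{Part (ii).} We may assume $2\eps^{1/3}\le1/4$, since otherwise the claim is trivial. Write $B=\cR^*\le1/4$ and $\eta=\sqrt{2\eps}$, and fix $h\in\mathcal B$. By Lemma~\ref{lem:walk} and \eqref{eq:orth},
\[
\la h,Pu\ra_w\le\tfrac12(\nu+\eta\sqrt\alpha),\qquad \la h,Ph\ra_w\le\nu+\eta\sqrt\alpha .
\]
Substitute these bounds in \eqref{eq:spec} and \eqref{eq:key}. Using $\alpha\le1$ and the subadditivity of the square root, we obtain
\begin{equation}\label{eq:D}
D(h)\le\Bigl[2\sqrt{B(b\alpha+\eta\sqrt\alpha)}-\alpha\Bigr]+\eta+\Bigl[2\sqrt{B\nu}+\nu-2\Lambda\nu\Bigr].
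\end{equation}
The last bracket is at most $\sqrt\nu-\Lambda\nu\le1/(4\Lambda)$.

We claim that the first bracket is at most $bB+t$, where $t=(2B\eta)^{2/3}$. This is immediate if $\alpha B\eta=0$. Otherwise there are two cases. If $B\eta\le t\sqrt\alpha$, the arithmetic--geometric mean inequality bounds the bracket by $B(b+\eta/\sqrt\alpha)\le bB+t$. If $B\eta>t\sqrt\alpha$, the bracket is at most
\[
2\sqrt{Bb\alpha}-\alpha+2\sqrt{B\eta\sqrt\alpha}\le bB+2B\eta/\sqrt t=bB+t .
\]
Finally, $t\le\eps^{1/3}$, and $\eta\le\eps^{1/3}$ in the assumed range of $\eps$. Lemma~\ref{lem:dual} and \eqref{eq:D} give the result. \qed

\subsection{Upper Bound in Theorem~\ref{thm:rate}}\label{app:upper}

The case $m<L$ follows from Theorem~\ref{thm:fail} and $\cR\le1/4$. Let $m\ge L$. It suffices to prove the bound on $\cR_\Lambda$, because $\cR\le\cR_\Lambda$ for every $\Lambda$.

Set $M=\lfloor N/L\rfloor$. If $M<100$, then $L/N>1/100$ and the bound is trivial. Otherwise let
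\[
r=\min\{\lfloor m/L\rfloor,\lfloor M/100\rfloor\},\qquad\text{so that}\qquad r\ge\max\{1,\,m/(200L)\}.
\]
Fix $h\in\mathcal B$. Draw disjoint $L$-sets $S_1,\dots,S_M$ uniformly and independently of the data. Let $\cG$ be the $\sigma$-field generated by these sets and the data. Write
\[
h_j=h_{S_j},\qquad\mu=\frac1M\sum_{j=1}^Mh_j,\qquad\sigma^2=\frac1M\sum_{j=1}^M\|h_j\|^2,\qquad\omega=\EE\|\mu\|.
\]
Then $\EE\sigma^2=\alpha$ and $2\la h,y\ra_w=2\EE\la\mu,y\ra\le\omega$. Hence
\begin{equation}\label{eq:Domega}
D(h)\le\omega-\alpha-2\Lambda\nu,
\end{equation}
and we may assume $\alpha\le\omega$.

\head{A Stopped Sum.} We need a bounded statistic of the masked tokens whose conditional mean points in the direction of $\mu$. Draw $J_0,J_1,\dots,J_r$ independently and uniformly from $[M]$. Let $\tau$ be the first $k\ge1$ with $\|\sum_{i=1}^kh_{J_i}\|\ge1$, or $r$ if there is no such $k\le r$. Put $\phi=\sum_{i=1}^\tau h_{J_i}$, so that $\|\phi\|\le2$. Wald's identities give
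\[
\EE[\phi\mid\cG]=\mu\,\EE[\tau\mid\cG],\qquad \EE\bigl[\|\phi-\tau\mu\|^2\mid\cG\bigr]\le\sigma^2\,\EE[\tau\mid\cG].
\]
Since $\|\phi\|^2\le\|\phi-\tau\mu\|^2+4\tau\|\mu\|$, it follows that
\begin{equation}\label{eq:phi}
\EE\bigl[\|\phi\|^2\mid\cG\bigr]\le(\sigma^2+4\|\mu\|)\,\EE[\tau\mid\cG].
\end{equation}
The stopping rule ensures $1\le\|\phi\|^2+\tau/r$. Thus $\EE[\tau\mid\cG]\ge(1/r+\sigma^2+4\|\mu\|)^{-1}$. By the Cauchy--Schwarz inequality and $\alpha\le\omega$,
\begin{equation}\label{eq:low}
\EE\la h_{J_0},\phi\ra=\EE\bigl[\|\mu\|^2\tau\bigr]\ge\frac{\omega^2}{1/r+5\omega}\ge\min\Bigl\{\frac{r\omega^2}2,\frac\omega{10}\Bigr\}.
\end{equation}

\head{Bounding the Correlation.} Let $\cJ=\{J_1,\dots,J_r\}$. First condition on any values of the indices with $J_0\notin\cJ$. Then $S=S_{J_0}$ is a uniform $L$-set, and the sets $S_j$ with $j\in\cJ$ are uniform disjoint $L$-subsets of its complement. As $rL\le m$, they can be generated by drawing $T$ and then drawing uniform disjoint subsets of $T$. Averaging $\phi$ over this last step gives a probe of norm at most two. By \eqref{eq:orth}, the event $J_0\notin\cJ$ contributes at most $2\nu+2\sqrt{2\omega\eps}$ to $\EE\la h_{J_0},\phi\ra$.

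The event $J_0\in\cJ$ contributes $M^{-1}\EE\la\sum_{j\in\cJ}h_j,\phi\ra$. Given its size, $\cJ$ is a uniform subset of $[M]$, so $\EE\|\sum_{j\in\cJ}(h_j-\mu)\|^2\le r\alpha$. By \eqref{eq:phi}, this contribution is at most
\[
\frac1M\Bigl(2r\omega+\frac{r\alpha}2+\frac12\EE\|\phi\|^2\Bigr)\le\frac{r(4\omega+\alpha)}M\le\frac{5r\omega}M .
\]
Combining the two contributions with \eqref{eq:low} yields
\begin{equation}\label{eq:combine}
\min\Bigl\{\frac{r\omega^2}2,\frac\omega{10}\Bigr\}\le2\nu+2\sqrt{2\omega\eps}+\frac{5r\omega}M .
\end{equation}

\head{Solving the Inequality.} Suppose that the minimum is $\omega/10$. Since $5r/M\le1/20$ and $2\sqrt{2\omega\eps}\le\omega/40+80\eps$, we obtain $\omega\le80\nu+3200\eps$. Then \eqref{eq:Domega} and $\Lambda\ge40$ give $D(h)\le3200\eps$.

Otherwise, one of the three terms on the right side of \eqref{eq:combine} is at least $r\omega^2/6$. Therefore
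\[
\omega\le\sqrt{12\nu/r}+(288\eps/r^2)^{1/3}+30/M .
\]
Also, $\sqrt{12\nu/r}-2\Lambda\nu\le3/(2r\Lambda)$. In both cases $D(h)\le C(\Psi+L/(m\Lambda))$, and Lemma~\ref{lem:dual} applies. \qed

\subsection{Lower Bound in Theorem~\ref{thm:rate}}\label{app:lower}

It suffices to give one example for each term of $\Psi$. The equality example in \S\ref{app:main} has excess risk $L/(4N)$. In the other two examples, the tokens are i.i.d.\ given a latent variable, $s$ is a uniform sign, and $y=s/2$. The decoder is the true conditional law given $R$.

\head{The Linear Term.} With probability $p=\min\{\eps,1\}$, all tokens equal $s$. Otherwise they all equal zero. The encoder records only which case occurred. Its excess loss is $p\log2\le\eps$, and its excess risk is $p/4$.

\head{The Cube Root.} If $\eps>L/(4m)$, then $(\eps L^2/m^2)^{1/3}\le3\eps$ and the previous example suffices. Assume $0<\eps\le L/(4m)$, and set
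\[
q=\Bigl(\frac{\eps m}{2L}\Bigr)^{1/3}\le\frac12,\qquad\theta=\frac1{2m}.
\]
With probability $q$, the document is \emph{uninformative}: each token is an independent uniform sign with probability $\theta$ and is zero otherwise. With probability $1-q$, it is \emph{informative}: each token equals $s$ with probability $q\theta$ and is zero otherwise.

Let $E$ be the event that exactly one visible token is nonzero. On $E$, the encoder erases the sign of that token. Off $E$, it retains its input. Since $(1-\theta)^m\ge1/2$,
\[
\frac{qL}{4m}\le\PP(E)\le\frac{qL}m,\qquad
\frac{\PP(E,\text{ informative})}{\PP(E,\text{ uninformative})}=(1-q)\Bigl(\frac{1-q\theta}{1-\theta}\Bigr)^{L-1}\in\Bigl[\frac12,2\Bigr].
\]
Hence $\gamma=\PP(\text{informative}\mid E)$ lies in $[1/3,2/3]$. On $E$, the Bayes prediction is $\pm\gamma/2$ and the best prediction from $R$ is zero. Consequently,
\[
\cR-\cR^*=\PP(E)\frac{\gamma^2}4\ge\frac{qL}{144m}\ge c\Bigl(\frac{\eps L^2}{m^2}\Bigr)^{1/3}.
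\]

It remains to bound the excess loss. Let $U$ be the law of $m$ uninformative tokens, and let $I_\pm$ be the law of $m$ informative tokens with $s=\pm1$. On $E$, the true predictive law is $(1-\gamma)U+\gamma I_\pm$, and the decoder uses the average of these two laws. They differ only on strings with $j\ge1$ nonzero entries, all of one sign. On such a string, $I_\pm/U\le2(2q)^j\le4q$. Each $I_\pm$ gives these strings total mass at most $mq\theta=q/2$. Bounding the KL divergence by the chi-squared divergence, the excess loss is at most
\[
\PP(E)\frac{\gamma^2}{4(1-\gamma)}\sum\frac{(I_+-I_-)^2}U\le\frac{qL}m\cdot\frac13\cdot4q^2\le\eps .
\]
This completes the proof of Theorem~\ref{thm:rate}. \qed

\subsection{Proof of Corollary~\ref{cor:sample}}\label{app:sample}

The upper bounds use $\eps$ only through \eqref{eq:pinsker}. Write $P_0$ for the true predictive law. For a pair in $\cF$ with prediction $Q$, let $A=\EE\sum_x\sqrt{P_0(x)Q(x)}$. Apply Markov's inequality to the square root of the likelihood ratio. The probability that this pair has likelihood at least that of $P_0$ is at most $A^n\le e^{-n(1-A)}$. By a union bound, the selected pair satisfies $1-A\le\log(|\cF|/\delta)/n$ with probability at least $1-\delta$. Since $\EE\|P_0-Q\|_1^2\le8(1-A)$, inequality \eqref{eq:pinsker} holds with the stated $\eps$. This event does not depend on $y$. \qed

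\section{Analysis of General Masking Schemes}

\subsection{Hiding a Shared Secret}

Let $\Gamma$ be a compact metrizable abelian group, and let $(s_A)_{A\in\cS}$ be $\Gamma$-valued random secrets. Given the secrets and the variables that generate them, draw $(\xi_{A,i})_{i\in A}$ uniformly subject to
\[
\sum_{i\in A}\xi_{A,i}=s_A,
\]
independently for different $A$. The $i$-th token is $x^i=(\xi_{A,i})_{A\ni i}$. Thus $X_A$ determines $s_A$. This is additive sharing with one copy for each qualified set \citep{benaloh}. The next lemma constructs an encoder that removes one component of the secrets without affecting masked prediction.

\begin{lemma}[Hiding]\label{lem:hide}
Fix $S\in\cS$. Suppose that $s_A=s_A'(V)+c_A(W)$ for all $A$, where $V$ and $W$ are independent and $W$ is a function of $s_S$. Obtain $R_S$ from $X_S$ by subtracting $c_A(W)$ from $\xi_{A,\min(A\cap S)}$ for each $A$ that meets $S$. Then $X_S$ and $(R_S,W)$ determine each other. Moreover, $W$ is independent of $(V,R_S,X_T)$ whenever $T\cap S=\emptyset$ and $c_A\equiv0$ for every $A\in\cS$ with $A\subseteq T$.
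\end{lemma}
\begin{proof}
The first claim holds because $X_S$ determines $W$ and the subtraction can be undone.

For the second claim, choose a position $j(A)\in A\setminus T$ for every $A$ with $c_A\not\equiv0$. If $A$ meets $S$, take $j(A)=\min(A\cap S)$. Otherwise take any element of $A\setminus T$, which exists by assumption. Let $\xi'$ be the array obtained by subtracting $c_A(W)$ from $\xi_{A,j(A)}$ for each such $A$. By translation invariance, the conditional law of $\xi'$ given $(V,W)$ is that of a uniform sharing of the secrets $s_A'(V)$. This law does not depend on $W$. Hence $(V,\xi')$ is independent of $W$. The restriction of $\xi'$ to the positions in $S$ is $R_S$, and its restriction to those in $T$ is $X_T$.
\end{proof}

Under the conclusions of the lemma,
\begin{equation}\label{eq:hideopt}
\PP(X_T\in\cdot\mid X_S)=\PP(X_T\in\cdot\mid R_S,W)=\PP(X_T\in\cdot\mid R_S).
\end{equation}
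The definition of $R_S$ does not involve $T$, so one encoder serves all the admissible sets $T$.

\subsection{Proof of Theorem~\ref{thm:fail}}\label{app:fail}

Take $\Gamma=\ZZ/2\ZZ$. Let all the secrets equal one uniform bit $s$, and let $y=s-1/2$. Every visible set determines $s$, so $\cR^*=0$. Apply Lemma~\ref{lem:hide} with $W=s$, constant $V$, $s_A'=0$, and $c_A(W)=W$. Since $m<L$, no $L$-set is contained in $T$. The encoder is therefore optimal by \eqref{eq:hideopt}, and each $R_S$ is independent of $s$.

When $m=N-L$, we can instead use the scheme of \citet{shamir}. Choose a prime $p$ with $N<p\le2N$. Let $F$ be a uniform polynomial of degree less than $L$ over $\mathbb F_p$ subject to $F(0)=s$, and set $x^i=F(i)$. The visible tokens determine $F$, so the encoder can output $R_S=X_{[N]\setminus S}$. This encoder is optimal. Its output consists of at most $L-1$ evaluations at distinct nonzero points. By interpolation, these are uniform and independent of $s$. \qed

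\subsection{Proof of Theorem~\ref{thm:theta}}\label{app:theta}

\head{Every Profile Lies in the Theta Body.} Work in $L^2(\PP;\cH)$ and let $h_S=u_S-\EE[y\mid R_S]$. The derivation of \eqref{eq:exact} applies to any scheme, so $h_S\perp h_{S'}$ for adjacent $S,S'$. Set
\[
d=\frac{y-\EE y}{\sqrt{\Var(y)}},\qquad a_S=\frac{h_S}{\sqrt{\cE_S}} .
\]
If $\cE_S=0$, let $a_S$ instead be a new unit vector orthogonal to all the others. Since $\EE\la y-\EE y,h_S\ra=\cE_S$, we have $\la d,a_S\ra^2=\cE_S/\Var(y)$. These finitely many vectors span a Euclidean space, which proves the inclusion.

\head{Every Point of the Theta Body Occurs.} Let $d,a_S\in\RR^k$ be unit vectors with the required orthogonality. Draw $g\sim N(0,I_k)$ and let $y=\la d,g\ra$, so that $\Var(y)=1$. Take $\Gamma=(\RR/\ZZ)^2$, and define
\[
\iota(t)=(t,\sqrt2\,t)\bmod\ZZ^2,\qquad s_A=\iota(\la a_A,g\ra).
\]
The map $\iota$ is a continuous injective homomorphism, so it has a measurable inverse on its image. Generate the tokens by sharing these secrets.

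For a given $S$, put $W=\la a_S,g\ra$ and $V=g-Wa_S$. They are independent, $W$ is a function of $s_S$, and
\[
s_A=\iota(\la a_A,V\ra)+\iota(W\la a_A,a_S\ra).
\]
If $A\subseteq T$ for some $T\in\cT(S)$, then $A$ is adjacent to $S$ and the second term vanishes. Lemma~\ref{lem:hide} and \eqref{eq:hideopt} therefore give an optimal encoder, with $W$ independent of $(V,R_S)$. Since $y=\la d,a_S\ra W+\la d,V\ra$,
\[
\EE[y\mid X_S]=\la d,a_S\ra W+\EE\bigl[\la d,V\ra\mid R_S\bigr],\qquad \EE[y\mid R_S]=\EE\bigl[\la d,V\ra\mid R_S\bigr].
\]
Thus $\cE_S=\la d,a_S\ra^2$ for every $S$. \qed

\subsection{Proof of Theorem~\ref{thm:sym}}\label{app:sym}

Write $\vartheta=\vartheta(G,w)$ and $K=|\cS|$, so that $\vartheta(G)=K\vartheta$. Theorem~\ref{thm:theta} gives an instance with $\cR-\cR^*=\vartheta\Var(y)\ge\vartheta\cR$ and $\cR>0$. This proves the lower bound, including the case $\vartheta=1$.

Let $\vartheta<1$, and let $\overline G$ be the complement of $G$. We use Theorems 3, 6 and 8 of \citet{lovasz}. With $A$ ranging over symmetric matrices supported on the edges of $G$, they state that
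\[
\vartheta(G)=\min_A\lambda_{\max}(\mathbf 1\mathbf 1^\top-A),\qquad
\vartheta(\overline G)=\max_{A\ne0}\Bigl\{1+\frac{\lambda_{\max}(A)}{|\lambda_{\min}(A)|}\Bigr\},
\]
and that $\vartheta(G)\vartheta(\overline G)=K$ for a vertex-transitive graph.

Average a minimizer of the first formula over the group. The result is a minimizer with $A\mathbf 1=\lambda\mathbf 1$ for some $\lambda$. It satisfies $\lambda\ge K(1-\vartheta)>0$ and $A\succeq-K\vartheta I$. Put $P=A/\lambda$ and $b=\vartheta/(1-\vartheta)$. Then $P\mathbf 1=\mathbf 1$ and $P\succeq-bI$. Since $\vartheta(\overline G)=1+1/b$, the second formula gives $\lambda_{\max}(P)\le1$.

Thus \eqref{eq:spec} and \eqref{eq:key} hold for $P$. Neither requires nonnegative entries. Because $T=[N]\setminus S$, adjacent sets are contained in each other's masked sets. Equation \eqref{eq:exact} then gives $\la h,Pu\ra_w=\la h,Ph\ra_w=0$. As in \S\ref{app:main}, we conclude that $\cR\le(1+b)\cR^*=\cR^*/(1-\vartheta)$. \qed

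\section{Proof of Theorem~\ref{thm:latent}}\label{app:latent}

\head{Part (i).} For $N\ge L+m$, use the first $N$ tokens as a document under $\unif(N,L,m)$. Apply the given encoder and decoder for every $(S,T)$, listing tokens in increasing order of position. The law of $(X_S,X_T,y)$ is the same for all $(S,T)$, so $\eps$, $\cR$ and $\cR^*$ are unchanged. For any probe $(v_{S,T})$, some $S$ has risk at most the average over $S$. Then $\EE_{T\mid S}v_{S,T}$ is a probe for the original problem, with that risk and no larger norm. Letting $N\to\infty$ in Theorem~\ref{thm:rate} proves the displayed bound. The two examples in \S\ref{app:lower} are latent variable models, so they prove its sharpness.

If the encoder is optimal, letting $N\to\infty$ in Theorem~\ref{thm:main}(i) gives $\EE[y\mid\overline X]=\EE[y\mid R]$. Apply this to $y=\mathbf 1\{z\in B\}$ for $B$ in a countable generating algebra. It follows that the posterior is a function of $R$. Conversely, the predictive law is $\int\PP(\cdot\mid z)^{\otimes m}\,\PP(\mathrm dz\mid\overline X)$, so any encoder that determines the posterior is optimal.

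\head{Part (ii), Exact Optimality.} Let $z$ be uniform on $[-1,1]$, and let $P_L$ be the Legendre polynomial of degree $L$. Define
\[
p(z)=\prod_{j=2}^{L+1}(z+j),\qquad\tilde p=p+\delta P_L .
\]
For small $\delta>0$, the polynomial $\tilde p$ has a positive leading coefficient and $L$ real roots below $-1$. For each root $-a$ of $p$ or $\tilde p$, introduce a token with conditional probability $c_0(z+a)$. Assign the remaining probability to one more token. This defines a model when $c_0>0$ is small enough.

Consider the two contexts that list the roots of $p$ and of $\tilde p$. Both have positive probability. Their posterior densities are $p/\int p$ and $\tilde p/\int p$, since $\int P_L=0$. These densities differ. The conditional probability of any $m$-token string is a polynomial in $z$ of degree at most $m<L$, and so is orthogonal to $P_L$. The two contexts therefore have the same predictive law. The encoder that merges them and retains every other context is optimal, but it does not determine the posterior.

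\head{Part (ii), Complete Loss of the Target.} Let $z$ consist of the bit $s$ and the length-$N$ document from the additive construction in \S\ref{app:fail}. Let $y=s-1/2$. Given $z$, generate each token as $(i,x^i)$, with $i$ drawn uniformly from $[N]$. If the $L$ visible indices are distinct and form the set $S$, the encoder outputs their list together with $R_S$. Otherwise it retains its input.

In the first case, $R$ is independent of $s$ by Lemma~\ref{lem:hide}. In the second case, every sharing has a missing share, so the input is itself independent of $s$. The indices are independent of $s$, and hence so is $R$. Distinct indices determine $s$, which gives $\cR^*\le L^2/N$.

With the best decoder, $\eps$ is the conditional mutual information between the visible and masked tokens given $R$. Only the first case contributes, and there $(R,s)$ determines the visible tokens. Condition also on the masked indices, which are independent of $(R,s)$. If they avoid $S$, Lemma~\ref{lem:hide} shows that the contribution is zero. Otherwise it is at most $\log2$. Thus $\eps\le Lm/N$. Taking $N\ge\max\{L+m,L^2/\eta\}$ completes the proof. \qed

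\end{document}
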